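# Stochastic Zeroth-Order Optimization with Unbounded Hessian: The Exact Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex functions with Lipschitz Hessian, the minimax simple regret after $T$ noisy evaluations is asymptotically of order $dT^{-2/3}$, although the Hessian itself may be arbitrarily large. We ask how many evaluations are needed before this regret is finite at all. The answer is exactly $(d+1)(d+2)/2$, the number of coefficients of a quadratic. When a derivative of even order $q$ is Lipschitz instead, the answer is exactly $\binom{d+q}{q}$. The lower bounds hold for randomized adaptive algorithms, even without noise. For quadratics, the last evaluation is already needed at condition number $O(d^2)$ and inverse-polynomial accuracy. We also give a two-stage algorithm that, in high dimension, attains the $dT^{-2/3}$ rate once $T$ exceeds the threshold by one percent. The main tools are a rank invariant that adaptive linear measurements preserve, and a link between regret and the smallest eigenvalue of a Wishart matrix.

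## 1 Introduction

In stochastic zeroth-order optimization, an algorithm observes $T$ noisy values of an unknown function and then proposes a minimizer. Its simple regret is the expected excess of the function at the proposed point. Two lines of research bear on the present work.

1. **Noisy values of smooth functions.** Yu et al. (2024) considered $M$-strongly convex functions whose Hessian is $\rho$-Lipschitz in Frobenius norm. They showed that the minimax regret is $\Theta(d\rho^{2/3}M^{-1}T^{-2/3})$ as $T\to\infty$, with no upper bound on the Hessian. Loginov et al. (2026, Theorem 3) obtained this rate for all $T\ge C_0d^2$, where $C_0$ depends on the class parameters. For a Lipschitz derivative of even order $q$, they obtained the corresponding rate for $T\ge C_0d^q$.

2. **Exact values of quadratics.** A quadratic can be interpolated from $(d+1)(d+2)/2$ values, and Gear asked how many are necessary just to minimize it. Yao (1975) proved an $\Omega(d^2)$ bound for deterministic exact minimization, and Protasov (1996) studied approximate minimization. Dorn et al. (2026) proved that randomized algorithms need $d^2/4096$ values at high accuracy.

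Without a bound on the Hessian, the objective can be scaled up at will, so the minimax regret of Yu et al. may be infinite. In this paper we determine the sample size at which it becomes finite. It equals the interpolation count: adaptivity and randomization do not save a single evaluation. To our knowledge, this is the first exact answer to Gear's question. The same holds for every even order $q$. In particular, the $d^q$ requirement of Loginov et al. is necessary, whereas the earlier lower bounds stop at $d^2$.

| | Regret is infinite when | Asymptotic rate holds when |
|---|---|---|
| Yu et al. (2024) | | $T\to\infty$ ($q=2$) |
| Dorn et al. (2026), by scaling | $T<d^2/4096$ | |
| Loginov et al. (2026) | | $T\ge C_0d^q$ |
| **This paper** | $T<\binom{d+q}{q}$, **and only then** | $T\ge1.01\binom{d+2}{2}$ ($q=2$, large $d$) |

*Table 1: Results for unbounded Hessian and a Lipschitz derivative of even order $q$.*

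**Summary of technical contributions.** Counting parameters does not give the threshold, because a minimizer has only $d$ coordinates and is shared by many polynomials. First, we show that the minimizer almost surely remains a point where the gradients of the unmeasured polynomials have maximal rank. Any unmeasured direction can therefore still move it. Second, we make this quantitative for quadratics. Under a suitable Wishart prior, the posterior log-density is an affine function minus the regret, so small regret would force too much mass near singular Hessians. Third, we show that one unrepeated set of interpolation samples suffices to precondition an accelerated method, uniformly over all Hessians.

**Related works on lower-bound methods.** Braverman et al. (2020) used the smallest eigenvalue of a Wishart matrix against matrix–vector queries. Dorn et al. (2026) treated scalar queries by restricting a Wishart density to affine slices. We start from the same description of the posterior, but replace their inverse-moment comparison with an argument along rays that works down to one-dimensional slices. In a different model, Dereziński et al. (2026) showed that accurately solving an orthogonal linear system from products $Av$ requires reading the whole matrix.

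**Related works on algorithms.** Our algorithm uses the two-stage layout and the sharp bias bound of Yu et al. (2024). A pilot polynomial fit, random orthonormal frames with a variance bound of the order we need, and growing batches appear in Loginov et al. (2026). The accelerated step follows Monteiro and Svaiter (2013). What we add is that the unbounded Hessian costs only one interpolation set, up to lower-order terms.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm of a matrix or tensor, and $B_R$ for the closed ball of radius $R$ about the origin. The constants $c,C>0$ are universal. Throughout, $N_q=\binom{d+q}{q}$.

## 2 Problem Formulation

At each time $t\le T$, an algorithm chooses $x_t\in\mathbb R^d$ and observes $y_t=f(x_t)+w_t$. It then outputs $\hat x\in\mathbb R^d$. Each choice is a Borel function of a random seed and the earlier observations. (Yu et al. count the output as an action, so their $T$ is ours plus one.)

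The noises are independent of each other and of the seed, with laws that do not depend on $f$. They have mean zero, variance at most $1$, and tails $\mathbb P[|w_t|>s]\le2e^{-s^2/2}$. Both $w_t=0$ and standard Gaussian noise are allowed.

For an integer $q\ge2$, let $\mathcal F_q(\rho,M,R)$ be the set of $q$-times differentiable $f:\mathbb R^d\to\mathbb R$ with the following properties.

- **(A1)** $\|\nabla^qf(x)-\nabla^qf(x')\|_{\rm F}\le\rho\|x-x'\|$ for all $x,x'$.
- **(A2)** $\nabla^2f(x)\succeq MI$ for all $x$.
- **(A3)** The minimizer $x^*$ lies in $B_R$.

Here $\rho,M,R>0$, and $q=2$ gives the class of Yu et al. (2024). The minimax simple regret is
$$\mathfrak R_q(T)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_q(\rho,M,R)}\mathbb E[f(\hat x)-f(x^*)].$$

## 3 Main Results

**Theorem 3.1.** *For every even $q\ge2$ and all $d,\rho,M,R$, the regret $\mathfrak R_q(T)$ is finite if and only if $T\ge N_q$.*

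For $q=2$, the threshold is already visible on polynomially conditioned instances.

**Theorem 3.2.** *Let $L\ge1000d^2M$ and $1\le T<N_2$. For every algorithm there is a quadratic $f$ with $MI\preceq\nabla^2f\preceq LI$ and $x^*\in B_R$ such that*
$$\mathbb E[f(\hat x)-f(x^*)]\ \ge\ c\,\frac{LR^2}{d^2}\Big(1-\frac T{N_2}\Big)^3 .$$

Thus omitting one evaluation costs at least order $LR^2/d^8$. When $T/N_2$ is any fixed fraction in $(0,1)$, the bound matches accelerated gradient descent with exact values up to a constant depending on that fraction.

**Theorem 3.3.** *For $\epsilon>0$, let $\kappa=1+(\rho R+d\rho^{2/3})/M$ and $\Lambda=\log\big(3d\kappa(1+MR^2/\epsilon)\big)$. Then $\mathfrak R_2(T)\le\epsilon$ whenever*
$$T\ \ge\ N_2+C\rho\Big(\frac d{M\epsilon}\Big)^{3/2}+Cd\sqrt\kappa\,\Lambda^{5/4}.$$

For fixed $\rho,M,R,\epsilon$, the sample complexity therefore lies between $N_2$ and $N_2+O(d^{3/2}\log^{5/4}d)$.

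**Corollary 3.4.** *Let the noise be standard Gaussian. There is $d_0(\rho,M,R)$ such that, for all $d\ge d_0$ and $T\ge N_2+d^{3/2}\log^2d$,*
$$c\,\frac{d\rho^{2/3}}{MT^{2/3}}\ \le\ \mathfrak R_2(T)\ \le\ C\,\frac{d\rho^{2/3}}{M(T-N_2)^{2/3}} .$$

## 4 Proof of Theorem 3.1

We first pass from noisy values to exact linear measurements of a polynomial. We then show that an incomplete set of measurements almost surely misses the minimizer. Compactness and scaling turn this into infinite regret.

### 4.1 Key Techniques and the Reduction to Linear Measurements

Let $E$ be the space of polynomials of degree at most $q$ with zero constant term, equipped with any inner product. Its dimension is $N_q-1$. A *strategy* with $n$ measurements observes $y_j=\langle a_j,p\rangle$ for an unknown $p\in E$ and $j=1,\dots,n$, and then outputs $\hat x$. Each $a_j$, and the output, is a Borel function of the earlier answers.

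We always have $n<\dim E$. By Gram–Schmidt, replacing any redundant measurement with a new one, we may assume that the $a_j$ are orthonormal. Define
$$V_j=\{a_1,\dots,a_j\}^\perp,\qquad S_j=p+V_j .$$
The answers $y_1,\dots,y_j$ determine $S_j$, and they also determine $V_{j+1}$. Every element of $S_j$ produces these same answers. Applying Fubini's theorem to one measurement at a time gives
$$\int_E\varphi=\int_{\mathbb R^j}\Big(\int_{S_j}\varphi\Big)\,dy_1\cdots dy_j\tag{1}$$
for Borel $\varphi\ge0$. Hence, if $p$ has density $\pi$, its conditional density given $y_1,\dots,y_j$ is proportional to $\pi$ on $S_j$.

The first lemma says that the unknown constant term uses up one sample.

**Lemma 4.1.** *Let $\pi$ be a density on $E$ and let $\mathcal L:E\times\mathbb R^d\to[0,1]$ be Borel. Suppose every strategy with $T-1$ measurements has $\mathbb E_{p\sim\pi}\mathcal L(p,\hat x)\ge\delta$. Then every algorithm with $T$ samples has*
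$$\sup_{p\in E,\ \gamma\in\mathbb R}\mathbb E_{f=p+\gamma}\,\mathcal L(p,\hat x)\ge\delta .$$

Since $q$ is even, $p_0(x)=\|x\|^2+\|x\|^q$ belongs to $E$, and $\nabla^2p_0(x)\succeq(2+q\|x\|^{q-2})I$. For $h\in E$, the norm $\|\nabla^2h(x)\|$ is at most a fixed multiple of $\|h\|(1+\|x\|^{q-2})$. So there is an open ball $U\subset E$ around $p_0$ in which every $p$ satisfies $\nabla^2p\succeq I$ everywhere and $\|\nabla p(0)\|\le R$. The minimizer $x^*(p)$ of such a $p$ lies in $B_R$.

**Proposition 4.2.** *If $p$ has a density on $U$, then every strategy with fewer than $\dim E$ measurements has $\mathbb P[\hat x=x^*(p)]=0$.*

Fix a continuous density $\pi$ with compact support in $U$. Let $\mathcal L(p,x)=\min\{1,\|x-x^*(p)\|^2\}$ for $p\in U$, and $\mathcal L=0$ otherwise.

**Lemma 4.3.** *For each $n<\dim E$, some strategy with $n$ measurements minimizes $\mathbb E_{p\sim\pi}\mathcal L(p,\hat x)$.*

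Proposition 4.2 is proved in Section 4.2, and the two lemmas in Appendix D.

*Proof of Theorem 3.1.* Since $\mathfrak R_q$ is non-increasing, it suffices to consider $T=N_q-1$ and $T=N_q$.

Let $T=N_q-1$, so that $T-1<\dim E$. By Lemma 4.3 and Proposition 4.2, the smallest expected loss $\delta$ of a strategy with $T-1$ measurements is positive. Take any $K\ge M$. For $p\in U$, the function $Kp+\gamma$ belongs to $\mathcal F_q(\rho,M,R)$, and its regret at $\hat x$ is at least $\frac K2\mathcal L(p,\hat x)$. Measuring $Kp$ is equivalent to measuring $p$. Lemma 4.1, applied to the law of $Kp$, therefore gives $\mathfrak R_q(T)\ge K\delta/2$. Now let $K\to\infty$.

Let $T=N_q$. Choose $N_q$ points of $B_R$ on which interpolation of degree $q$ is unique, with Lagrange polynomials $\psi_t$. Sample each point once and output a minimizer of $\hat p=\sum_ty_t\psi_t$ over $B_R$. By (A1), $f$ is within $\rho R^{q+1}$ of its degree-$q$ Taylor polynomial on $B_R$. Interpolation reproduces that polynomial, so
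$$f(\hat x)-f(x^*)\le2\sup_{B_R}|\hat p-f|\le2\rho R^{q+1}+2\sum_t(\rho R^{q+1}+|w_t|)\sup_{B_R}|\psi_t| .$$
The right side has a finite expectation that does not depend on $f$. ∎

### 4.2 Proof of Proposition 4.2

For a nonzero subspace $V\subset E$, define
$$r_V(x)=\dim\{\nabla h(x):h\in V\},\qquad r_V=\max_xr_V(x),\qquad Z(V)=\{x:r_V(x)<r_V\}.$$
Nonzero elements of $E$ are nonconstant, so $r_V\ge1$. The set $Z(V)$ is the common zero set of the $r_V\times r_V$ minors of a polynomial matrix, not all of which vanish identically. It is therefore closed and Lebesgue-null.

**Claim.** *Let $0\ne V'\subset V$ be subspaces and let $S$ be a translate of $V$. Then the set $\{p\in S\cap U:x^*(p)\in Z(V')\setminus Z(V)\}$ is null in $S$.*

By a countable covering, it suffices to prove this near a given $\bar p\in S\cap U$ with $\bar x=x^*(\bar p)\notin Z(V)$. Write $r=r_V$, and choose $h_1,\dots,h_r\in V$ whose gradients at $\bar x$ are independent. Complete $u=(h_1,\dots,h_r)$ to smooth coordinates $(u,v)$ that identify a neighborhood $\Omega$ of $\bar x$ with a product of balls $\Omega_1\times\Omega_2$.

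Because $r$ is the maximal rank, the gradient of every $h\in V$ lies in the span of $\nabla h_1,\dots,\nabla h_r$ throughout $\Omega$. So on $\Omega$ every $h\in V$ is a function of $u$ alone. As $V'\subset V$, the rank $r_{V'}(x)$ also depends only on $u$. Hence $Z(V')\cap\Omega=Z_1\times\Omega_2$ for some set $Z_1$, which is null in $\mathbb R^r$ by Fubini's theorem.

By the implicit function theorem, $x^*(p)$ is smooth in $p$. Its derivative at $\bar p$ in direction $h$ is $-H^{-1}\nabla h(\bar x)$, where $H=\nabla^2\bar p(\bar x)\succ0$. The derivatives of the map $p\mapsto u(x^*(p))$ in the directions $h_1,\dots,h_r$ thus form the matrix
$$\big(-\nabla h_i(\bar x)^\top H^{-1}\nabla h_j(\bar x)\big)_{i,j\le r},$$
which is negative definite. So this map is a submersion from a neighborhood of $\bar p$ in $S$ to $\mathbb R^r$. The preimage of the null set $Z_1$ is then null, which proves the claim.

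Now consider a strategy with $n<\dim E$ measurements. Since $V_0=E$ contains all linear functions, $Z(V_0)$ is empty. Given $y_1,\dots,y_j$, the sets $S_j$, $V_j$ and $V_{j+1}$ are fixed, and $p$ has a density on $S_j$. The claim gives
$$\mathbb P[x^*(p)\in Z(V_{j+1})\setminus Z(V_j)]=0 .$$
By induction, $x^*(p)\notin Z(V_n)$ almost surely.

Finally, condition on all $n$ answers, which fixes $\hat x$. If $\hat x\in Z(V_n)$, then $\hat x\ne x^*(p)$ almost surely. Otherwise some $h\in V_n$ has $\nabla h(\hat x)\ne0$. The set $\{p\in S_n:\nabla p(\hat x)=0\}$ then lies in a proper affine subspace of $S_n$, and so has conditional probability zero. ∎

## 5 Conclusion and Future Work

With unbounded Hessian and even $q$, the minimax regret becomes finite exactly when a polynomial of degree $q$ can be interpolated. For Lipschitz Hessians in high dimension, the asymptotic rate holds shortly afterwards.

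Three questions remain open. For odd $q\ge3$, our proofs only place the threshold between $N_{q-1}$ and $N_q$. We do not know whether the exponent $3$ in Theorem 3.2 is optimal. We also have not determined the order of $\mathfrak R_2(N_2+m)$ for $m=o(d^2)$, which depends on how far the interpolation samples can also serve to average out noise.

## A Proof of Theorem 3.2

Let $q=2$ and write $p(x)=x^\top Ax-2b^\top x$. Fix a strategy with $T-1$ measurements. Its final slice $S_{T-1}$ has dimension $k=N_2-T$, and $1\le k\le2d^2$.

### A.1 The prior

Let $A=\frac12GG^\top$, where $G$ is a $d\times(d+2)$ standard Gaussian matrix. Given $A$, let $b\sim\mathcal N(0,A/2)$. The Wishart density of $A$ is proportional to $(\det A)^{1/2}e^{-\operatorname{Tr}A}$, and the Gaussian normalization cancels the determinant. Since $\min p=-b^\top A^{-1}b$, the joint density on $\{A\succ0\}$ is
$$\pi(p)\propto e^{-\operatorname{Tr}A+\min p}=e^{-\ell(p)-\Delta(p)},\tag{2}$$
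where
$$\ell(p)=\operatorname{Tr}A-p(\hat x),\qquad\Delta(p)=p(\hat x)-\min p=g^\top A^{-1}g,\qquad g=A\hat x-b .$$
On the final slice $\hat x$ is fixed. There $\ell$ and $g$ are linear in $p$, and the regret $\Delta$ is convex.

We use two standard Gaussian facts. First, $\|G\|$ has mean at most $\sqrt d+\sqrt{d+2}$ and variance at most $1$, so $\mathbb E\|A\|\le5d$. Second, each $X_i=(A^{-1})_{ii}$ has the law of $2/\chi^2_3$. Hence $\mathbb EX_i=2$ and $\mathbb P[X_i\ge t]\le t^{-3/2}/\Gamma(5/2)$. In particular, $\mathbb E\|x^*\|^2=\frac12\mathbb E\operatorname{Tr}A^{-1}=d$.

If $\lambda_{\min}(A)\le\delta$, then $\sum_i(X_i-s)_+\ge ds$ for $s=1/(2d\delta)$. Markov's inequality gives
$$\mathbb P[\lambda_{\min}(A)\le\delta]\le\frac{\mathbb E(X_1-s)_+}{s}\le\frac{2s^{-3/2}}{\Gamma(5/2)}\le5(d\delta)^{3/2}.\tag{3}$$
We will see that small regret forces a lower bound on this probability that is linear in $\delta$.

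### A.2 A bound along rays

**Lemma A.1.** *Fix $\hat x$, let $0<\tau\le1/4$, and put $\eta=10^{-5}\tau$. Consider a ray $p_u=p_0+uh$, $u\ge0$, with $A_0\succ0$, $\Delta(p_0)\le\eta$ and $\ell(h)\le0$. Let $u_*=\sup\{u:A_u\succ0\}$. If $\nu$ is a probability law on $(0,u_*)$ with density proportional to $u^{k-1}e^{-\ell(p_u)-\Delta(p_u)}$, then*
$$\nu[\Delta(p_u)\le\eta]\le0.06+\frac3\tau\,\nu\Big[\lambda_{\min}(A_u)\le\frac{2\tau\|A_0\|}k\Big].$$

*Proof.* We first bound how fast the regret can grow along the ray. Let $0<v<u<u_*$ with $\Delta(p_v)\le\eta$. Put $s=u/v-1$ and $\theta=1-u/u_*$, with $\theta=1$ if $u_*=\infty$. Then $A_u\succeq\theta A_0$, and so
$$(1+s)A_v=A_u+sA_0\preceq(1+s/\theta)A_u .$$
Since $g_u=(1+s)g_v-sg_0$, the triangle inequality in the norm defined by $A_u^{-1}$ yields
$$\Delta(p_u)\le\eta\Big(\sqrt{(1+s)(1+s/\theta)}+\frac s{\sqrt\theta}\Big)^2\le4\eta(1+s)\Big(1+\frac s\theta\Big).\tag{4}$$

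The function $\omega(u)=u^{k-1}e^{-\ell(p_u)}$ is non-decreasing and satisfies $\int_0^v\omega\le v\omega(v)/k$. Below, "mass" refers to the unnormalized density $\omega e^{-\Delta}$.

By convexity, $\{u:\Delta(p_u)\le\eta\}$ is an interval starting at $0$. It is bounded, because the total mass is finite. If it is a single point, there is nothing to prove. Otherwise rescale $h$ so that its right endpoint is $1$. Letting $v\uparrow1$ shows that (4) holds whenever $1<u=1+s<u_*$.

*Case 1: $u_*\ge1+100/k$.* For $0<s\le50/k$ we have $\theta\ge s/(1+2s)$, so (4) gives $\Delta\le8\eta(1+s)^2\le1$. The interval $(1,1+50/k)$ therefore has mass at least $50\,\omega(1)/(ek)$, while $(0,1)$ has mass at most $\omega(1)/k$. Hence $\nu[\Delta\le\eta]\le e/50<0.06$.

*Case 2: $u_*<1+100/k$.* Put $v=u_*(1-2\tau/k)$ and consider $u\in[v,u_*(1-\tau/k)]$, so that $\theta\ge\tau/k$. If $u\le1$, then $\Delta\le\eta$. If $u>1$, then $s\le100/k$, and (4) gives $\Delta\le404\eta(1+100/\tau)\le1$.

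Thus $[v,u_*)$ has mass at least $\tau v\omega(v)/(ek)$, which is at least $\tau/e$ times the mass of $(0,v)$. It follows that $\nu([v,u_*))\ge\tau/(e+\tau)\ge\tau/3$.

On $[v,u_*)$ we have $A_u=\theta A_0+(1-\theta)A_{u_*}$ with $\theta\le2\tau/k$ and $A_{u_*}$ singular. So $\lambda_{\min}(A_u)\le2\tau\|A_0\|/k$ there, and the right side of the lemma is at least $1$. ∎

### A.3 Completing the proof

Set $\tau=10^{-11}(k/d^2)^3$ and $\eta=10^{-5}\tau$. Call $p$ *good* if $\Delta(p)\le\eta$ and $\|A\|\le50d$. Given the answers, draw an independent copy $p'$ of $p$ from the posterior. Symmetry and Jensen's inequality give
$$\mathbb P[p,p'\text{ are good},\ \ell(p)\le\ell(p')]\ge\tfrac12\mathbb P[p\text{ is good}]^2 .$$

Condition on the answers, on $p'$, and on the direction $h=(p-p')/\|p-p'\|$. This determines whether $p'$ is good and whether $\ell(p)\le\ell(p')$. By (1), (2) and polar coordinates in the $k$-dimensional slice, $\|p-p'\|$ has the law $\nu$ of Lemma A.1 with $p_0=p'$. Averaging the lemma and applying (3), we obtain
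$$\tfrac12\mathbb P[p\text{ is good}]^2\le0.06+\frac{15}\tau\Big(\frac{100\tau d^2}k\Big)^{3/2}<\frac18 .$$
So $p$ is good with probability at most $1/2$.

Let $\mathcal H$ be the set where $\frac1{20d}I\preceq A\preceq50dI$ and $\|x^*\|^2\le10d$. By (3) and Markov's inequality, $\mathbb P[p\in\mathcal H]\ge0.7$. Every strategy therefore has
$$\mathbb P[p\in\mathcal H,\ \Delta(p)>\eta]\ge0.2 .$$

Finally, apply the linear bijection
$$p\mapsto f,\qquad f(x)=\frac{LR^2}{1000d^2}\,p\Big(\frac{\sqrt{10d}}Rx\Big).$$
It carries linear measurements to linear measurements, and $\nabla^2f=LA/(50d)$. For $p\in\mathcal H$, we get $MI\preceq\nabla^2f\preceq LI$, and the minimizer of $f$ lies in $B_R$. Lemma 4.1, with the indicator of the event above as the loss, bounds the worst-case regret below by $0.2\,\eta LR^2/(1000d^2)$. Since $k/d^2\ge\frac12(1-T/N_2)$, the theorem follows. ∎

## B Proof of Theorem 3.3

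It suffices to achieve regret $443\epsilon$, because rescaling $\epsilon$ only changes $C$. Set
$$n=\Big\lceil\frac{\rho\sqrt d}{(M\epsilon)^{3/2}}\Big\rceil,\quad r=\Big(\frac{d^2}{n\rho^2}\Big)^{1/6},\quad\lambda=17\kappa M\sqrt\Lambda,\quad\alpha=\sqrt{\frac M{M+\lambda}},\quad J=\Big\lceil\frac{2\Lambda}\alpha\Big\rceil .$$
Then $\rho^2r^4/d=d/(nr^2)\le M\epsilon$ and $\rho r\le d\rho^{2/3}$. We write $y(x)$ for a sample at $x$.

> **Algorithm 1: FrameEst$(x,b)$.** Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and form $\sum_i\frac{y(x+ru_i)-y(x-ru_i)}{2r}u_i$. Return the average of $b$ independent repetitions.

> **Algorithm 2: ProxStep$(\bar x,b)$.** Let $\hat g=\text{FrameEst}(\bar x,b)$. Let $x$ minimize $\langle\hat g,x-\bar x\rangle+\frac12(x-\bar x)^\top(\hat H+\lambda I)(x-\bar x)$ over $B_R$. Return $x$ and $s=-\hat g-(\hat H+\lambda I)(x-\bar x)$.

> **Algorithm 3.**
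>
> *First stage.* With $r_0=\rho^{-1/3}$, sample once at each of the $N_2$ points $0$, $r_0e_i$ and $r_0(e_i+e_j)$, $i\le j$. Form the symmetric matrix with entries
> $$\big[y(r_0e_i+r_0e_j)-y(r_0e_i)-y(r_0e_j)+y(0)\big]/r_0^2 .$$
> Let $\hat H$ be its Frobenius projection onto the positive semidefinite cone.
>
> *Final stage.* Let $x_0=z_0$ be the point returned by ProxStep$(0,n)$. For $j=1,\dots,J$:
> 1. Set $b_j=\lceil\alpha n(1-\alpha)^{(J-j)/2}\rceil$ and $\bar x=(x_{j-1}+\alpha z_{j-1})/(1+\alpha)$.
> 2. Set $(x_j,s)=\text{ProxStep}(\bar x,b_j)$ and $\hat v=\text{FrameEst}(x_j,b_j)+s$.
> 3. Set $\bar z=(1-\alpha)z_{j-1}+\alpha x_j$, and let $z_j$ be the projection of $\bar z-\alpha\hat v/M$ onto $B_R$.
>
> Return $x_J$.

Since $\sum_{i\ge0}(1-\alpha)^{i/2}\le2/\alpha$, we have $\sum_jb_j\le2n+J$. The algorithm thus uses at most $N_2+10dn+4dJ$ samples, which is within the stated budget.

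### B.1 Estimation errors

Let $F(x)$ be the average of $f$ over the ball of radius $r$ about $x$. This function is $M$-strongly convex. Put $\phi(u)=(f(x+ru)-f(x-ru))/(2r)$, and let $u$ be uniform on the unit sphere. Then $\nabla F(x)=d\,\mathbb E[\phi(u)u]$ (Flaxman et al., 2005), so FrameEst is unbiased for $\nabla F$.

Theorem 4.1 of Yu et al. (2024), with $Z=rI$, states that under (A1) this vector is within $\rho r^2\sqrt d/(2(d+2))$ of $\nabla f(x)$. Hence $f-F$ is $\frac12\sqrt{M\epsilon}$-Lipschitz. By (A2),
$$\tfrac12\sqrt{M\epsilon}\,\|x-x^*\|\le\tfrac\epsilon4+\tfrac M4\|x-x^*\|^2\le\tfrac\epsilon4+\tfrac12\big(f(x)-f(x^*)\big).$$
Therefore
$$f(x)-f(x^*)\le2\big(F(x)-F(x^*)\big)+\epsilon/2 .\tag{5}$$

Without noise, one frame has mean squared error $d\,\mathbb E(\phi(u)-\langle\nabla F(x),u\rangle)^2$, which vanishes if $d=1$. For $d\ge2$, note that $\langle\nabla F(x),u\rangle$ is the best linear approximation of $\phi$ in $L^2$. We apply the spherical Poincaré inequality $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2/(d-1)$ twice, as in Bobkov et al. (2017). Since $\phi$ is odd, for $a=\mathbb E\nabla\phi(u)$ we get
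$$\mathbb E(\phi(u)-\langle a,u\rangle)^2\le\frac{\mathbb E\|\nabla\phi-a\|^2}{d-1}\le\frac{\mathbb E\|\nabla^2\phi\|_{\rm F}^2}{(d-1)^2}\le\frac{\rho^2r^4}{(d-1)^2},$$
where the last step uses (A1). Adding the noise gives
$$\mathbb E\|\text{FrameEst}(x,b)-\nabla F(x)\|^2\le\frac1b\Big(\frac{4\rho^2r^4}d+\frac d{2r^2}\Big)\le\frac{5nM\epsilon}b .\tag{6}$$

Let $W$ be the largest absolute noise in the first stage. Without noise, the $(i,j)$ entry formed there is the average of $\partial_{ij}f(te_i+t'e_j)$ over $t,t'\in[0,r_0]$. So each entry is within $\rho r_0+4W/r_0^2$ of $\partial_{ij}f(0)$. The projection does not increase the Frobenius error. For $x\in B_R$ it follows that
$$\|\nabla^2F(x)-\hat H\|\le\rho(R+r)+d\rho^{2/3}(1+4W)\le\mu:=\kappa M(2+4W).\tag{7}$$

A union bound gives $\mathbb E(W^2-4\Lambda)_+\le4N_2e^{-2\Lambda}$. Using $N_2\le3d^2$ and $\Lambda\ge1$, we obtain $\mathbb EW^2\le6\Lambda$ and
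$$\mathbb E\mu\le\lambda,\qquad\mathbb E(2\mu^2-\lambda^2)_+\le64\kappa^2M^2\,\mathbb E(W^2-4\Lambda)_+\le\frac{86M\epsilon}{R^2}.\tag{8}$$

### B.2 Analysis of the final stage

Consider a call of ProxStep at $\bar x\in B_R$ that returns $(x,s)$. Put $v=\nabla F(x)+s$ and $\xi=\hat g-\nabla F(\bar x)$. Optimality of $x$ gives $\langle s,x-x'\rangle\ge0$ for all $x'\in B_R$. With strong convexity,
$$F(x)-F(x')\le\langle v,x-x'\rangle-\tfrac M2\|x-x'\|^2\qquad(x'\in B_R).\tag{9}$$
Moreover, $v+\lambda(x-\bar x)=\nabla F(x)-\nabla F(\bar x)-\hat H(x-\bar x)-\xi$. By (7),
$$\|v+\lambda(x-\bar x)\|\le\mu\|x-\bar x\|+\|\xi\| .\tag{10}$$
Neither inequality involves the size of the Hessian.

Define $\Phi_j=F(x_j)-F(x^*)+\frac M2\|z_j-x^*\|^2$. For the initial call, (9) and (10) give
$$\Phi_0\le2R\big((\lambda+\mu)R+\|\xi\|\big)\le(2\lambda+2\mu+M)R^2+\|\xi\|^2/M .$$
By (6) and (8), $\mathbb E\Phi_0\le5\lambda R^2+5\epsilon$.

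In iteration $j$, let $\mathbb E'$ denote expectation over the estimate used in $\hat v$ only. Then $\mathbb E'\hat v=v$, and
$$\mathbb E'\tfrac M2\|z_j-x^*\|^2\le\tfrac{(1-\alpha)M}2\|z_{j-1}-x^*\|^2+\tfrac{\alpha M}2\|x_j-x^*\|^2-\alpha\langle v,\bar z-x^*\rangle+\frac{\alpha^2}{2M}\Big(\|v\|^2+\frac{5nM\epsilon}{b_j}\Big).$$
Add (9) at $x'=x^*$ with weight $\alpha$, and at $x'=x_{j-1}$ with weight $1-\alpha$. The vectors paired with $v$ sum to
$$x_j-(1-\alpha)x_{j-1}-\alpha\bar z=(1-\alpha^2)(x_j-\bar x)=\frac{\alpha^2\lambda}M(x_j-\bar x).$$
Completing the square gives
$$\mathbb E'\Phi_j\le(1-\alpha)\Phi_{j-1}+\frac{\alpha^2}{2M}\Big(\|v+\lambda(x_j-\bar x)\|^2-\lambda^2\|x_j-\bar x\|^2+\frac{5nM\epsilon}{b_j}\Big).$$
By (10), the first two terms in parentheses total at most $4R^2(2\mu^2-\lambda^2)_+ +2\|\xi\|^2$. Hence (6) and (8) yield
$$\mathbb E\Phi_j\le(1-\alpha)\mathbb E\Phi_{j-1}+\alpha^2\epsilon\Big(172+\frac{15n}{2b_j}\Big).$$
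Unrolling with our choices of $b_j$ and $J$,
$$\mathbb E\Phi_J\le e^{-2\Lambda}(5\lambda R^2+5\epsilon)+172\epsilon+15\epsilon\le221\epsilon .$$
By (5), the regret of $x_J$ is at most $443\epsilon$. ∎

## C Proof of Corollary 3.4

For the upper bound, put $m=T-N_2$ and $\epsilon=\frac dM(2C\rho/m)^{2/3}$, with $C$ from Theorem 3.3. The middle term in that theorem equals $m/2$. The last term is $O(d^{3/2}\log^{5/4}(dm))$, with a constant depending on $\rho,M,R$. For large $d$, it is at most $m/2$ for every $m\ge d^{3/2}\log^2d$.

The lower bound is known; see Yu et al. (2024) and, for finite $T$, Loginov et al. (2026). We include a short version of the separable construction of Yu et al. For $s\in\{\pm1\}^d$, let
$$f_s(x)=\sum_{i=1}^d\big(Mx_i^2+s_i\rho\delta^3\sin(x_i/\delta)\big),\qquad\rho\delta^3=\frac1{2\sqrt T}.$$
Since $T\ge d^2/2$, for large $d$ we have $\rho\delta\le M$ and $\sqrt d\rho\delta^2\le MR$. Then $f_s\in\mathcal F_2(\rho,M,R)$, and each summand has second derivative in $[M,3M]$.

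Flipping $s_i$ changes $f_s$ by at most $T^{-1/2}$. The two transcript laws therefore have KL divergence at most $1/2$, and total variation distance at most $1/2$. For uniform $s$, this gives $\mathbb P[s_i\hat x_i\ge0]\ge1/4$. On that event the $i$th summand is non-negative, while its minimum is at most $-(\rho\delta^2)^2/(6M)$. Summing over $i$ gives $\mathfrak R_2(T)\ge d\rho^{2/3}(4T)^{-2/3}/(24M)$. ∎

## D Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma 4.1

Given an algorithm, draw its seed, the noises, and an independent $\gamma$ uniform on $[-B,B]$. Answer its $t$th query with
$$\gamma+p(x_t)-p(x_1)+w_t .$$
This uses $T-1$ linear measurements of $p$. It is a mixture of strategies, so its expected loss is at least $\delta$.

The simulation runs the algorithm on $p+\gamma-p(x_1)$, where $x_1$ depends only on the seed. Given $p$, the seed and the noises, the laws of $\gamma-p(x_1)$ and $\gamma$ differ by at most $\min\{1,|p(x_1)|/(2B)\}$ in total variation. The expected loss on $p+\gamma$ is therefore at least
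$$\delta-\mathbb E\min\{1,|p(x_1)|/(2B)\}.$$
By dominated convergence, this tends to $\delta$ as $B\to\infty$. ∎

### D.2 Proof of Lemma 4.3

Projecting the output onto $B_R$ does not increase the loss, so we restrict outputs to $B_R$. For an orthonormal tuple $a=(a_1,\dots,a_j)$ and $y\in\mathbb R^j$, let $S(a,y)$ be the corresponding slice. Define, backwards in $j$,
$$G_n(a,y)=\min_{x\in B_R}\int_{S(a,y)}\mathcal L(p,x)\pi(p)\,dp,\qquad G_j(a,y)=\min_{a'\perp a,\ \|a'\|=1}\int_{\mathbb R}G_{j+1}\big((a,a'),(y,y')\big)\,dy' .$$

The function $\mathcal L\pi$ is continuous and compactly supported on $E\times B_R$. Locally in $a$, the space $a^\perp$ has a continuously varying orthonormal basis. So the first integral is continuous in $(a,y,x)$, and it vanishes for $y$ outside a fixed ball.

Each minimum is taken over a nonempty compact set that varies continuously with $a$. For a continuous objective, such a minimum is continuous and admits a Borel minimizer (Aliprantis and Border, 2006, Theorems 17.31 and 18.19). By backward induction, every $G_j$ is continuous, vanishes for $y$ outside a fixed ball, and has a Borel minimizer.

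By (1), every strategy has expected loss at least $G_0$. The strategy formed from these minimizers attains $G_0$. ∎
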